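\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{re}{Remark}

\def\R{{\mathbb R}}
\def\E{\mathbb{E}}
\def\calL{{\cal L}}
\def\calE{{\cal E}}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\Var{{\rm Var}}
\def\pf{\noindent {\bf Proof: \ }}
\newcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt}
\def\endpf{\qed \medskip}

\title{The exact dependence on $\e$ in the random version of Dvoretzky's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $\e>0$, let $x\in(0,1)$ solve $1-x+x\log x=(1+\e)^{-2}$ and put $\kappa(\e)=2(1+\e)^2x$. For fixed $\e$ and every norm on $\R^n$ in the $\ell$-position, a random subspace of dimension $(\kappa(\e)-o(1))\log n$ is $(1+\e)$-spherical with probability tending to one as $n\to\infty$. No position of $\ell_\infty^n$ allows a larger constant. The main step is an upper tail estimate, with the sharp exponent, for the norm of a Gaussian vector in the $\ell$-position.
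\end{abstract}

\section{Introduction}

Let $\psi$ be a norm on $\R^n$. A subspace is called {\em $(1+\e)$-spherical} if the maximum of $\psi$ on its Euclidean unit sphere is at most $1+\e$ times the minimum. We may first replace $\psi$ by any of its {\em positions} $\psi\circ T$, $T\in GL(n)$, and we then choose a $k$-dimensional subspace according to the Haar measure. How large can $k$ be if, whatever the norm, this subspace is to be $(1+\e)$-spherical with high probability? This is the problem of the dependence on $\e$ in the random version of Dvoretzky's theorem. Schechtman names it in \cite{sc3} as one of his reasons for studying the Gaussian isoperimetry of $k$ sets.

Milman's proof \cite{mi}, as refined in \cite{go,sc1}, allows $k=c\e^2\log n$ in John's position, and in that position $\e^2$ cannot be improved \cite{ti2}. For $\ell_\infty^n$ and small $\e$ the right order is $\e\log n/\log(1/\e)$ (\cite{sc2,ti1}). Tikhomirov \cite{ti2} obtained this order for all spaces with a $1$-unconditional basis, in the {\em $\ell$-position}. This is the position in which
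\[
\E\psi(G)^2\le \E\psi(TG)^2\quad\mbox{for all }T\in SL(n),
\]
where $G$ is a standard Gaussian vector. Every norm has such a position. Paouris and Valettas \cite{pv1} then obtained the same order for every norm, in a position constructed for the purpose by a dichotomy argument. As far as we know, two questions were left. Does a classical position work for all norms? And is $\ell_\infty^n$ really the worst space, rather than the worst up to a constant factor? We show that asymptotically both answers are positive.

For $\e>0$ let $x(\e)\in(0,1)$ be the solution of
\[
1-x+x\log x=(1+\e)^{-2},\qquad\mbox{and put}\qquad \kappa(\e)=2(1+\e)^2x(\e).
\]
The function $\kappa$ increases continuously from $0$ to $\infty$, and $\kappa(\e)\sim 4\e/\log(1/\e)$ as $\e\to0$.

\medskip
\noindent{\bf Main Result} {\em Fix $\e>0$ and $0<\eta<1$, and let $n\to\infty$. The probability that a random $k$-dimensional subspace of $\R^n$ is $(1+\e)$-spherical\\
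(1) tends to $1$ if $k\le(1-\eta)\kappa(\e)\log n$, uniformly over all norms in the $\ell$-position;\\
(2) tends to $0$ if $k\ge(1+\eta)\kappa(\e)\log n$, uniformly over all positions of $\ell_\infty^n$.}
\medskip

These are Corollaries \ref{co:dv} and \ref{co:cube}. The first of them also allows $\e$ to tend to $0$ with $n$. It rests on Theorem \ref{th:tail}, which says that in the $\ell$-position, for $n\ge n_0(\eta)$,
\[
P\big(\psi(G)\ge r\,\E\psi(G)\big)\le C(\eta)\,n^{-(1-\eta)(r^2-1)}\quad\mbox{for all }r\ge1.
\]
For $\ell_\infty^n$ and fixed $r>1$ this probability is $n^{-(r^2-1)+o(1)}$. On the way we get a short proof that $\Var\,\psi(G)\le C(\E\psi(G))^2/\log^2n$ for every norm in the $\ell$-position.

Here is the relation to isoperimetry. The gradient of the $\ell_\infty^n$ norm is constant on the Voronoi cells of the vectors $\pm e_i$, which form the partition studied in \cite{sc3}. Each cell is small, so each has a large boundary, and a small perturbation of $G$ changes the gradient completely. This is the usual hypercontractive reason for a small variance (see \cite{ch}). For a general norm different values of the gradient may be close to each other, and there is no basis in which to argue one coordinate at a time. Lemma \ref{lm:spread} is a substitute for the partition. It only requires the gradient to have a small covariance and a range of small Gaussian width. The sharp constant comes from applying this lemma to the measures with density proportional to $e^{\lambda\psi}$, for which Lemma \ref{lm:lsi} gives a logarithmic Sobolev inequality with a precise defect.

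Several ideas are borrowed. The Gaussian width of a set of gradients is the measure of complexity used by Eldan \cite{el}. Lemma \ref{lm:spread} is close in spirit to the bound of Arora, Barak and Steurer \cite{abs} on the number of large eigenvalues of a small-set expander. The proof of (2) adapts Neeman's proof \cite{ne} of a multidimensional noise stability inequality, which extends one of Isaksson and Mossel \cite{im}. We combine it with Talagrand's positivity principle, in the form given by Panchenko \cite{pa}.

\section{Concentration in the $\ell$-position}

Throughout, $\gamma$ is the standard Gaussian measure, $n$ is large and
\[
t=\sqrt{2\log n}.
\]
The positive constants $c,C$ may depend on the parameters that have been fixed, but not on $n$ or on the norm. All $o(\cdot)$ terms are uniform in the norm. Standard facts about $\gamma$ and the Ornstein--Uhlenbeck semigroup may be found in \cite{bgl,lt}.

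In this section $\psi$ is in the $\ell$-position and is normalized by $\E\psi(G)=t$. Let $V$ be the dual unit ball and $b=\max_{v\in V}|v|$. Then $\nabla\psi\in V$ almost everywhere. Since $t\ge b\sqrt{2/\pi}$ and $\Var\,\psi(G)\le b^2$, we have $\E\psi(G)^2\le3t^2$.

Let $\theta$ be a unit vector. Differentiating $\E\psi(TG)^2$ at the identity in the direction $\theta\otimes\theta-{\rm Id}/n$ gives $\E[\psi(G)\partial_\theta\psi(G)\la G,\theta\ra]=\E\psi(G)^2/n$. We integrate by parts and use $\partial_\theta^2(\psi^2/2)\ge(\partial_\theta\psi)^2$ to get
\begin{equation}\label{eq:spread}
\E\la\nabla\psi(G),\theta\ra^2\le 3t^2/n .
\end{equation}
This is the only property of the $\ell$-position that we shall use.

For a subspace $E$, with orthogonal projection $P_E$, put
\[
\psi_E(x)=\E\psi(P_Ex+P_{E^\perp}G).
\]
This is a convex function of mean $t$ with gradient in $P_EV$. It satisfies $\la x,\nabla\psi_E(x)\ra\le\psi(P_Ex)\le\psi_E(x)$. By (\ref{eq:spread}) and the inequalities of Poincar\'e and Chebyshev,
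\begin{equation}\label{eq:sub}
\gamma(\psi_E\ge t+1)\le 3t^2\dim E/n .
\end{equation}
If $E$ is spanned by a vector $v\in V$ of length $b$, then $\psi_E(x)\ge|\la v,x\ra|$, and (\ref{eq:sub}) gives
\begin{equation}\label{eq:lip}
b\le1+o(1).
\end{equation}

\begin{df}
A compact convex symmetric set $K\subset\R^n$ is {\em admissible} if it lies in the Euclidean ball of radius $2$ and $\E\max_{v\in K}\la v,G\ra\le t$. A convex function $\varphi$ is {\em admissible} if, almost everywhere, $\nabla\varphi$ lies in some fixed admissible set and $\la x,\nabla\varphi(x)\ra\le\varphi(x)$.
\end{df}

Orthogonal projections of admissible sets are admissible. Hence so are all the functions $\psi_E$. By Sudakov's inequality an admissible set contains, for each $\rho>0$, a $\rho$-net of cardinality at most $\exp(C_0t^2/\rho^2)$, where $C_0$ is universal.

In the first lemma operators act on vector valued functions coordinatewise.

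\begin{lm}\label{lm:spread}
Fix $a,\delta>0$. Let $\mu$ be a measure of total mass at most $1$, let $B\ge0$, and let $\calL\ge0$ be a self-adjoint operator on $L_2(\mu)$ such that
\[
\|e^{-\tau\calL}\|_{L_2\to L_q}\le e^{B/2}\quad\mbox{whenever }\tau>0\mbox{ and }q=1+e^{a\tau}.
\]
Let $f$ take values in an admissible set $K$, and assume that $\int\la f,\theta\ra^2d\mu\le e^{-B-\delta t^2}$ for all unit vectors $\theta$. Then, for all $s>0$,
\[
\|{\bf 1}_{[0,t^2/s]}(\calL)f\|_2^2\le Ce^{-cs}+4e^{-\delta t^2/4},
\]
where $c,C$ depend only on $a$ and $\delta$.
\end{lm}

\pf Put $g={\bf 1}_{[0,t^2/s]}(\calL)f$, $\tau=\delta s/8$ and $q=1+e^{a\tau}$. For $v\in K$,
\[
\|\la v,g\ra\|_q\le e^{B/2}\|e^{\tau\calL}\la v,g\ra\|_2
\le e^{B/2+\delta t^2/8}\|\la v,f\ra\|_2\le 2e^{-3\delta t^2/8}.
\]
Let $\rho^2=8C_0/(\delta q)$, and let ${\cal N}$ be a $\rho$-net in $K$ with $|{\cal N}|^{1/q}\le e^{\delta t^2/8}$. We approximate $f$, but not $g$, by points of the net:
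\[
\|g\|_2^2=\int\la f,g\ra d\mu\le\rho\|g\|_2+\int\max_{v\in{\cal N}}|\la v,g\ra|d\mu
\le\rho\|g\|_2+2|{\cal N}|^{1/q}e^{-3\delta t^2/8}.
\]
It follows that $\|g\|_2^2\le\rho^2+4e^{-\delta t^2/4}$. \endpf

\begin{co}\label{co:var}
For some universal constants $c,C$, every norm in the $\ell$-position satisfies, with $M=\E\psi(G)$ and for all $\e>0$,
\[
\Var\,\psi(G)\le \frac{CM^2}{\log^2n},\qquad P(\psi(G)\le(1-\e)M)\le Ce^{-c\e^2\log^2n}.
\]
\end{co}

\pf Normalize $M=t$, and let $\calL$ be the nonnegative Ornstein--Uhlenbeck operator. By hypercontractivity and (\ref{eq:spread}), Lemma \ref{lm:spread} applies to $f=\nabla\psi$ with $a=2$, $B=0$ and $\delta=1/4$. The Hermite expansion gives
\begin{align*}
\Var\,\psi(G)&=\int\la f,(1+\calL)^{-1}f\ra d\gamma
=\int_0^\infty\frac{\|{\bf 1}_{[0,y]}(\calL)f\|_2^2}{(1+y)^2}dy\\
&\le C\int_0^\infty e^{-ct^2/y}\frac{dy}{y^2}+4e^{-t^2/16}\le \frac{C}{t^2}=\frac{CM^2}{t^4}.
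\end{align*}
The second estimate follows from the inequality of \cite{pv2}: a convex $\varphi\in L_2(\gamma)$ with standard deviation $\sigma$ satisfies $\gamma(\varphi<\int\varphi\, d\gamma-y\sigma)\le e^{-cy^2}$ for $y>1$. \endpf

We turn to the upper tail. The coefficient $1/2$ in the next lemma is the source of the sharp constant.

\begin{lm}\label{lm:lsi}
Let $\varphi$ be a convex $2$-Lipschitz function on a Euclidean space, with $\la x,\nabla\varphi\ra\le\varphi$ almost everywhere. Let $\lambda>0$ and $F,L\in\R$, and let $\mu$ be the restriction of $e^{\lambda\varphi-F}\gamma$ to $\{\varphi>L\}$. If $g$ is smooth, compactly supported in $\{\varphi>L\}$, and $\int g^2d\mu=1$, then
\[
\int g^2\log g^2d\mu\le F-\frac{\lambda L}2+2\lambda\sqrt{\calE(g)}+2\calE(g),
\quad\mbox{where }\ \calE(g)=\int|\nabla g|^2d\mu .
\]
\end{lm}

\pf Put $h=ge^{(\lambda\varphi-F)/2}$. The Gaussian logarithmic Sobolev inequality for $h$ reads
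\begin{align*}
\int g^2\log g^2d\mu&+\lambda\int g^2\varphi\, d\mu-F\\
&\le2\calE(g)+2\lambda\int g\la\nabla g,\nabla\varphi\ra d\mu+\frac{\lambda^2}2\int g^2|\nabla\varphi|^2d\mu .
\end{align*}
Since $\Delta\varphi$ is a nonnegative measure, $\int\la\nabla h^2,\nabla\varphi\ra d\gamma\le\int h^2\la x,\nabla\varphi\ra d\gamma$. Therefore
\[
2\int g\la\nabla g,\nabla\varphi\ra d\mu+\lambda\int g^2|\nabla\varphi|^2d\mu\le\int g^2\varphi\, d\mu .
\]
Multiply this by $\lambda/2$ and substitute it in the first inequality. It remains to use $\int g^2\varphi\,d\mu\ge L$ and $\int g\la\nabla g,\nabla\varphi\ra d\mu\le2\sqrt{\calE(g)}$. \endpf

The inequality extends to the domain of the closure of $\calE$. Let $\calL$ be the corresponding operator, which has Dirichlet boundary conditions. We shall use Gross's theorem (\cite{gr}; see also \cite[Chapter 2]{da}) in the following form. If $B\ge0$ and $\int g^2\log g^2d\mu\le A_1\calE(g)+B$ whenever $\|g\|_2=1$, then $\calL$ satisfies the hypothesis of Lemma \ref{lm:spread} with $a=4/A_1$.

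We write $D(\nu|\pi)$ for the relative entropy, and recall that for every set $S$
\begin{equation}\label{eq:ent}
\nu(S)\le\frac{D(\nu|\pi)+\log2}{\log(1/\pi(S))}.
\end{equation}
The marginal of $\nu$ on a subspace $E$ is denoted by $\nu_E$. The next proposition says that a tilted Gaussian measure stays almost Gaussian in the directions in which the gradient is spread.

\begin{pr}\label{pr:tilt}
Fix $A,\delta>0$. Let $\varphi$ be admissible, and let $\nu=e^U\gamma$ be a probability measure with
\[
U=\lambda\varphi-\Lambda(L-\varphi)_+-F,\qquad\lambda>0,\quad\Lambda\ge0,\quad\lambda+\Lambda\le At.
\]
Suppose that a set $\Omega\subset\{\varphi\ge L+1\}$ and a subspace $E$ satisfy $\nu(\Omega)\ge1-e^{-\delta t^2}$ and
\begin{equation}\label{eq:hyp}
\int_\Omega\la\nabla\varphi,\theta\ra^2d\nu\le\exp\big(-(F-\lambda L/2)_+-2\delta t^2\big)
\end{equation}
for all unit vectors $\theta\in E^\perp$. Then, with $C$ depending only on $A$ and $\delta$,\\
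(1) $D(\nu|\nu_E\otimes\gamma_{E^\perp})\le Ct^{3/2}$;\\
(2) if $E=\{0\}$, then $D(\nu|\gamma)\le C$.
\end{pr}

\pf Let $(X,Z)$ have law $\nu\otimes\gamma$. For $\tau>0$ let $\nu^\tau=e^{U_\tau}\gamma$ be the law of $X_\tau=e^{-\tau}X+\sqrt{1-e^{-2\tau}}Z$, and put
\[
h_\tau=\nabla U_\tau(X_\tau)=e^{-\tau}\E[\nabla U(X)|X_\tau],
\]
\[
I(\tau)=\E|h_\tau|^2,\qquad J(\tau)=\E\|\nabla^2U_\tau(X_\tau)\|_{HS}^2 .
\]
Then $I\le4A^2t^2$, and the standard identities for the Ornstein--Uhlenbeck flow are
\begin{equation}\label{eq:flow}
\frac d{d\tau}D(\nu^\tau|\gamma)=-I,\qquad I'=-2I-2J.
\end{equation}
Let $Q=P_{E^\perp}$. We claim that
\begin{equation}\label{eq:key}
\E|Qh_\tau|^2\le C_1\Big(\frac{sJ(\tau)}{t^2}+t^2e^{-cs}\Big)\quad\mbox{for }\tau>0\mbox{ and }0<s\le t^2 .
\end{equation}

To see this, regard $\varphi$ as a function of $(x,z)\in\R^{2n}$, and let $\mu$ be the restriction of $\nu\otimes\gamma$ to $\{\varphi>L\}$. We have $2\lambda\sqrt\calE\le\delta t^2+A^2\calE/\delta$. So by Lemma \ref{lm:lsi} and Gross's theorem, the Dirichlet operator $\calL$ of $\mu$ satisfies the hypothesis of Lemma \ref{lm:spread} with
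\[
a=4/(2+A^2/\delta),\qquad B=(F-\lambda L/2)_++\delta t^2 .
\]
Let $K$ be an admissible set containing the values of $\nabla\varphi$, so that $\nabla U\in AtK$. Put $\chi=\min\{1,(\varphi-L)_+\}$ and consider the following two functions of $(X,Z)$:
\[
f=\frac{e^{-\tau}}{At}\,Q\,\E[({\bf 1}_\Omega\nabla U)(X)|X_\tau],\qquad
\tilde f=\frac{\chi(X)}{At}\,Qh_\tau .
\]
The first takes values in $QK$. By Jensen's inequality and (\ref{eq:hyp}), Lemma \ref{lm:spread} applies to it. The second is bounded, Lipschitz and zero on $\{\varphi\le L\}$, so it lies in the form domain of $\calL$. Since $\chi=1$ and $\nabla\chi=0$ almost everywhere on $\Omega$,
\begin{gather*}
\|f-\tilde f\|_2^2\le Ce^{-\delta t^2},\qquad
\calE(\tilde f)\le\frac{2J(\tau)}{A^2t^2}+Ce^{-\delta t^2},\\
\frac{\E|Qh_\tau|^2}{A^2t^2}\le\|\tilde f\|_2^2+4e^{-\delta t^2}.
\end{gather*}
By the spectral theorem,
\[
\|\tilde f\|_2^2\le2\|{\bf 1}_{[0,t^2/s]}(\calL)f\|_2^2+2\|f-\tilde f\|_2^2+\frac s{t^2}\calE(\tilde f).
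\]
These estimates and Lemma \ref{lm:spread} give (\ref{eq:key}).

We now prove (1). By (\ref{eq:flow}), $\int_0^\infty Jd\tau\le2A^2t^2$, so $J(\tau)\le2A^2t^3$ for some $\tau\le1/t$. For this $\tau$, (\ref{eq:key}) with $s=\sqrt t$ gives $\E|Qh_\tau|^2\le Ct^{3/2}$. Using (\ref{eq:flow}), and then the logarithmic Sobolev inequality on the translates of $E^\perp$, we get
\[
D(\nu|\gamma)\le D(\nu^\tau|\gamma)+4A^2t\le D(\nu^\tau_E|\gamma_E)+\tfrac12\E|Qh_\tau|^2+4A^2t .
\]
Also $D(\nu^\tau_E|\gamma_E)\le D(\nu_E|\gamma_E)$. The entropy in (1) equals $D(\nu|\gamma)-D(\nu_E|\gamma_E)$, so (1) follows.

For (2) put $w=I/t^2$, which is nonincreasing and at most $4A^2$. We may assume that $C_1\ge4A^2$. As long as $w\ge w_0=2C_1e^{-ct^2}$, we can take $s=c^{-1}\log(2C_1/w)$ in (\ref{eq:key}). Together with (\ref{eq:flow}) this gives $I\le-Cw'\log(2C_1/w)$. Once $w\le w_0$ we only use $I'\le-2I$. Hence
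\[
D(\nu|\gamma)=\int_0^\infty Id\tau\le C\int_0^{4A^2}\log(2C_1/w)dw+t^2w_0\le C .
\]
\endpf

Under a tilted measure the gradient may concentrate in a subspace of small dimension, in spite of (\ref{eq:spread}). For this reason we estimate the tails of all the functions $\psi_E$ together.

\begin{pr}\label{pr:ld}
Fix $1<r_0<r_1$. Then $\gamma(\psi\ge rt)\le n^{1-r^2+o(1)}$, uniformly for $r_0\le r\le r_1$.
\end{pr}

\pf Fix $1<\alpha<2$. For a subspace $E\neq\{0\}$ and $y\ge t+1$ put
\[
N(E,y)=\log\frac{\dim E}{\gamma(\psi_E\ge y)},\qquad m=\inf_{E,y}\frac{N(E,y)}{(y/t)^\alpha}.
\]
It is enough to prove that $m\ge(\frac12-o(1))t^2$. Indeed, we can then take $E=\R^n$ and $\alpha$ arbitrarily close to $2$. So suppose that $m\le(\frac12-\zeta)t^2$ for a fixed $\zeta>0$, along a sequence of norms with $n\to\infty$.

By (\ref{eq:sub}) and Gaussian concentration,
\[
N(E,y)\ge\max\{t^2/2-\log(3t^2),\ (y-t)^2/8\}\ge cy^2 .
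\]
Thus $m\ge ct^2$. Choose $E$ and $s$ with $N(E,s)\le(m+1)(s/t)^\alpha$. The same bounds show that $(1+2c_0)t\le s\le Ct$ for some $c_0>0$. Put
\[
\varphi=\psi_E,\quad p=\gamma(\varphi\ge s),\quad N_0(y)=m(y/t)^\alpha,\quad\lambda=N_0'(s)=\alpha N_0(s)/s .
\]
Then $N(E,s)=N_0(s)+O(1)$, $p\ge e^{-Ct^2}$ and $\lambda\le Ct$. Since $N(E,y)\ge N_0(y)$, and since $N_0$ is convex with $N_0''\ge c$ on $[t,2s]$,
\begin{equation}\label{eq:peak}
e^{\lambda y}\gamma(\varphi\ge y)\le Cpe^{\lambda s}\exp\big(-c\min\{(y-s)^2,t|y-s|\}\big),\qquad y\ge t+1 .
\end{equation}

Let $L=s-\beta t$, where the constant $0<\beta<\min\{c_0,1\}$ will be chosen below. Choose $\Lambda\le Ct$ with $e^{-\Lambda(c_0t-1)}\le pe^{-t^2}$. Define $\nu$ as in Proposition \ref{pr:tilt}, with $F$ the normalizing constant. In the integral which defines $e^F$, the set $\{\varphi\ge s\}$ contributes at least $pe^{\lambda s}$, and the set $\{\varphi<t+1\}$ contributes at most $pe^{\lambda s-t^2}$. We divide the rest of the range of $\varphi$ into unit intervals and use (\ref{eq:peak}). The result is
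\begin{equation}\label{eq:conc}
F=\lambda s+\log p+O(t),\qquad\nu(|\varphi-s|\ge y)\le e^{Ct-cy^2}\quad(0\le y\le t).
\end{equation}
In particular, for some $c_1>0$ and for $\beta$ small enough,
\[
F-\frac{\lambda L}2=\log\dim E-\Big(1-\frac\alpha2\Big)N_0(s)+\frac{\lambda\beta t}2+O(t)\le\log\dim E-c_1t^2 .
\]
Fix such a $\beta$. By (\ref{eq:conc}) we can then fix $0<\delta<c_1/8$ so that $\Omega=\{\varphi\ge L+1\}$ satisfies $\nu(\Omega)\ge1-e^{-\delta t^2}$.

Apply Lemma \ref{lm:lsi} to the normalized multiple of $\min\{1,(\varphi-L)_+\}$. The left side is nonnegative, because $\mu$ has mass at most $1$, and the energy is at most $Ce^{-\delta t^2}$. So $F-\lambda L/2\ge-1$, and
\[
(F-\lambda L/2)_+\le\log\dim E-c_1t^2+1 .
\]
Let $E'$ be the span of those eigenvectors of $\int\nabla\varphi\otimes\nabla\varphi\,d\nu$ whose eigenvalues exceed the right side of (\ref{eq:hyp}). This matrix has trace at most $4$ and range in $E$. Therefore
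\[
E'\subset E,\qquad\dim E'\le e^{-c_1t^2/2}\dim E .
\]

Proposition \ref{pr:tilt} applies with $E'$ in place of $E$. It gives $D(\nu|\pi)\le Ct^{3/2}$, where $\pi=\nu_{E'}\otimes\gamma_{E'^\perp}$. The average of $\varphi$ in the directions of $E'^\perp$ is $\psi_{E'}$, so by Gaussian concentration
\[
\pi(\varphi-\psi_{E'}\ge t^{0.9})\le\exp(-t^{1.8}/8).
\]
Put $s'=s-2t^{0.9}$, which is larger than $t+1$. By (\ref{eq:ent}) and (\ref{eq:conc}), the set
\[
\{\psi_{E'}\ge s',\ \varphi\le s+t^{0.9}\}
\]
has $\nu$-measure at least $1/2$. This forces $E'\ne\{0\}$, since $\psi_{\{0\}}=t$. On this set $d\nu/d\gamma\le e^{o(t^2)}/p$, so $\gamma(\psi_{E'}\ge s')\ge pe^{-o(t^2)}$. Consequently
\[
N(E',s')\le N(E,s)-c_1t^2/2+o(t^2)<N_0(s'),
\]
which contradicts the definition of $m$. \endpf

\begin{thm}\label{th:tail}
For each $0<\eta<1$ there are $C$ and $n_0$ such that, for $n\ge n_0$, every norm $\psi$ on $\R^n$ in the $\ell$-position satisfies
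\[
P\big(\psi(G)\ge r\,\E\psi(G)\big)\le Cn^{-(1-\eta)(r^2-1)}\quad\mbox{for all }r\ge1.
\]
\end{thm}

\pf We keep the normalization $\E\psi(G)=t$. By Gaussian concentration,
\begin{equation}\label{eq:far}
\gamma(\psi\ge rt)\le n^{-(r-1)^2/b^2}.
\end{equation}
In view of (\ref{eq:lip}) this proves the theorem for $r\ge r_1(\eta)$. Proposition \ref{pr:ld} proves it for $1+\eta/2\le r\le r_1(\eta)$. For the remaining $r$ we have $(1-\eta)(r+1)/2\le1-\eta/2$. So by Markov's inequality it suffices to show that
\begin{equation}\label{eq:lap}
F:=\log\E e^{\lambda\psi(G)}\le\lambda t+C,\quad\mbox{where }\lambda=(1-\eta/2)t .
\end{equation}

We use Proposition \ref{pr:tilt} with $\varphi=\psi$, $\Lambda=0$ and $E=\{0\}$. Put $\beta=\eta/12$, $L=(1-\beta)t$ and $\Omega=\{L+1\le\psi\le(1+\beta)t\}$. By Jensen's inequality $F\ge\lambda t$, so $\nu(\psi<L+1)\le e^{-ct^2}$. By Proposition \ref{pr:ld} for bounded $r$, and by (\ref{eq:far}) for large $r$,
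\[
e^{\lambda(r-1)t}\gamma(\psi\ge rt)\le e^{-c(r-1)t^2}\quad\mbox{for all }r\ge1+\beta .
\]
Integration gives $\nu(\psi>(1+\beta)t)\le e^{-ct^2}$. Finally, by (\ref{eq:spread}),
\[
e^{F-\lambda L/2}\int_\Omega\la\nabla\psi,\theta\ra^2d\nu\le e^{\lambda t(1+3\beta)/2}\cdot3t^2e^{-t^2/2}\le3t^2e^{-\eta t^2/8},
\]
and $F-\lambda L/2\ge0$. So the hypotheses hold with some $\delta=\delta(\eta)>0$, and $D(\nu|\gamma)\le C$.

By Corollary \ref{co:var}, $\gamma(\psi>t+y/t)\le C/y^2$. By (\ref{eq:ent}) we can therefore choose $y=y(\eta)$ with $\nu(\psi>t+y/t)\le1/2$. Then
\[
1/2\le\nu(\psi\le t+y/t)\le e^{\lambda t+y-F},
\]
which is (\ref{eq:lap}). \endpf

\section{Random sections}

Let $\Gamma$ be an $n\times k$ matrix with independent standard Gaussian entries. Its range is a Haar distributed subspace. If $k\le C\log n$, then with probability at least $1-e^{-c\sqrt n}$ all its singular values lie between $\sqrt n-n^{1/4}$ and $\sqrt n+n^{1/4}$. So, up to a factor $1+O(n^{-1/4})$, we only have to compare
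\[
S=\max_{u\in S^{k-1}}\psi(\Gamma u)\qquad\mbox{and}\qquad\min_{u\in S^{k-1}}\psi(\Gamma u).
\]

\begin{co}\label{co:dv}
For all $0<\eta<1$ and $\e_0>0$ there are $c,C>0$ with the following property. Let $\psi$ be a norm on $\R^n$ in the $\ell$-position, let $0<\e\le\e_0$, and let $k\le(1-\eta)\kappa(\e)\log n$. Then a random $k$-dimensional subspace is $(1+\e)$-spherical with probability at least $1-Cn^{-c\e}$.
\end{co}

\pf We may assume that $k\ge2$ and that $\e\log n$ is large. Put $M=\E\psi(G)$ and $x=x(\e)$. The equation defining $x$ says that
\[
d:=(1+\e)^2(1-x)-1=\tfrac12\kappa(\e)\log(1/x).
\]
As a function of $\e$, $d$ is positive, continuous and asymptotic to $2\e$ at $0$. So $d\ge c\e$. We can thus fix $\zeta=\zeta(\eta,\e_0)\in(0,1)$ such that $R=1+(1-\zeta)\e$ satisfies $R^2(1-x)-1\ge(1-\eta/3)d$.

Suppose that $S\ge RM$. Since $S=\max_{v\in V}|\Gamma^*v|$, where $V$ is the dual unit ball, there is a unit vector $u_0$ with $\psi(\Gamma u)\ge RM|\la u,u_0\ra|$ for all $u$. For $u$ uniform on $S^{k-1}$, the variable $1-\la u,u_0\ra^2$ has the beta distribution with parameters $(k-1)/2$ and $1/2$. It is therefore at most $x$ with probability at least $cx^{k/2}/k$. By Fubini's theorem and Theorem \ref{th:tail},
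\begin{align*}
P(S\ge RM)&\le Ckx^{-k/2}P\big(\psi(G)\ge R\sqrt{1-x}\,M\big)\\
&\le Ck\,n^{(1-\eta)d-(1-\eta/3)^2d}\le Ck\,n^{-\eta d/3}\le Cn^{-c\e}.
\end{align*}
In the last step we used $k\le C\e\log n$.

For the minimum, let $\rho=\zeta'\e$ with a small fixed $\zeta'>0$, and take a $\rho$-net of $S^{k-1}$ of cardinality at most $(3/\rho)^k\le n^{C\e}$. By Corollary \ref{co:var}, we have $\psi(\Gamma u)\ge(1-\rho)M$ on the whole net, outside an event of probability at most
\[
Cn^{C\e}e^{-c\e^2\log^2n}\le n^{-\e}.
\]
If also $S\le RM$, then $\psi(\Gamma u)\ge(1-\rho-\rho R)M$ on $S^{k-1}$. For $\zeta'$ small enough, the ratio of the maximum to the minimum is then at most $1+(1-\zeta/2)\e$. This leaves room for the factor $1+O(n^{-1/4})$. \endpf

\section{The cube in an arbitrary position}

For the standard position of $\ell_\infty^n$, $S$ is the maximum of $n$ independent $\chi_k$ variables. In other positions these variables are weighted and dependent. We shall compare them with variables which have the same marginals and are functions of one Gaussian vector. For nonnegative correlations such a comparison follows from \cite{ne}. To deal with negative ones we use the following result, \cite[Theorem 1]{pa}.

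\medskip
\noindent{\bf Positivity principle.} {\em For each $\delta>0$ there is $v(\delta)<\infty$ with the following property. On every Euclidean sphere there is a random function $g$, a mixture of centered Gaussian processes with variances at most $v(\delta)^2$, such that for every probability measure $\pi$ on the sphere
\[
\E\,(\pi_g\otimes\pi_g)\{(a,a');\ \la a,a'\ra\le-\delta\}\le\delta .
\]
Here $\pi_g$ is the probability measure proportional to $e^g\pi$.}

\begin{lm}\label{lm:comp}
Let $0<\zeta\le1$ and $f(\xi)=|(\xi_1,\dots,\xi_k)|+\zeta\xi_{k+1}$. Let $H$ be the increasing map which carries the standard Gaussian measure on $\R$ to the law of $f$ under the standard Gaussian measure on $\R^{k+1}$. Let $a_1,\dots,a_{2n}$ be unit vectors in $\R^n$, let $c_i\in[0,1]$, and let $\tilde\Gamma$ be an $n\times(k+1)$ standard Gaussian matrix. Then, uniformly in all these data,
\[
\E\max_ic_if(\tilde\Gamma^*a_i)\ge\E\max_ic_iH(\la a_i,G\ra)-o(t).
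\]
\end{lm}

\pf Let $Z$ be a standard Gaussian vector in $\R^{k+1}$. For $0\le s<1$ and $\xi\in\R^{k+1}$, let $x\mapsto Y(s,\xi,x)$ be the increasing map which carries the standard Gaussian measure on $\R$ to the law of $f(\xi+\sqrt{1-s}Z)$. It is the inverse of
\[
y\mapsto z(s,\xi,y)=\Phi^{-1}\big(P(f(\xi+\sqrt{1-s}Z)\le y)\big),
\]
where $\Phi$ is the standard normal distribution function. Since $\zeta>0$, the function $z$ is smooth with $\partial_yz>0$, and so $Y$ is smooth. Write $Y'=\partial_xY$ and $W=\nabla_\xi Y/Y'=-\nabla_\xi z$. Then
\begin{equation}\label{eq:bounds}
0<Y'\le2\sqrt{1-s},\qquad|W|\le1/\sqrt{1-s}.
\end{equation}
The first bound follows from the Gaussian isoperimetric inequality, as $f$ is $2$-Lipschitz. The second holds because half spaces have the longest first moment among sets of a given Gaussian measure.

For a smooth $h$ with compactly supported derivative, $\int h(Y(s,\xi,x))d\gamma(x)$ is annihilated by $\partial_s+\frac12\Delta_\xi$. An integration by parts in $x$ turns this into
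\begin{equation}\label{eq:pde}
(\partial_s+\tfrac12\Delta_\xi)Y=\tfrac12(\partial_x-x)(|W|^2Y').
\end{equation}

Fix $0<\delta<1$ and put $\beta=t/\sqrt\delta$. Take $g$ from the positivity principle, and let $B_s$ be a standard Brownian motion in the space of $n\times(k+1)$ matrices. We take $g$, $B$ and $G$ independent. Put
\[
Y_i(s)=Y(s,B_s^*a_i,\la a_i,G\ra),\qquad\Psi(y)=\frac1\beta\log\sum_ie^{\beta c_iy_i+g(a_i)} .
\]
Then $Y_i(0)=H(\la a_i,G\ra)$, and $Y_i(s)\to f(B_1^*a_i)$ in $L_1$ as $s\to1$. Let $\rho_{ij}=\la a_i,a_j\ra$. We apply It\^o's formula and (\ref{eq:pde}), and then integrate by parts in $G$:
\begin{align*}
\frac d{ds}\E\Psi(Y_1,\dots,Y_{2n})
&=\frac12\E\sum_{i,j}\rho_{ij}(\partial_{ij}\Psi)Y_i'Y_j'\big(\la W_i,W_j\ra-|W_i|^2\big)\\
&=-\frac14\E\sum_{i\ne j}\rho_{ij}(\partial_{ij}\Psi)Y_i'Y_j'|W_i-W_j|^2 .
\end{align*}
(To justify this on a compact subinterval of $[0,1)$, stop $B$ on leaving a large ball and insert a smooth cutoff in $G$. After the integration by parts all the terms are bounded, by (\ref{eq:bounds}), so both truncations can be removed.)

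For $i\ne j$ we have $\partial_{ij}\Psi=-\beta c_ic_jp_ip_j$, where $(p_i)$ is the probability vector proportional to $(e^{\beta c_iY_i+g(a_i)})$. By (\ref{eq:bounds}) and the positivity principle, applied conditionally on $B$ and $G$, the derivative is at least
\[
-4\beta\,\E\sum_{i,j}p_ip_j(-\rho_{ij})_+\ge-8\beta\delta .
\]
By Jensen's inequality, the expectation of $\Psi(y)-\max_ic_iy_i$ with respect to $g$ lies between $0$ and $(\log(2n)+v(\delta)^2/2)/\beta$. The total error is thus at most $C\sqrt\delta\,t+o(1)$, and $\delta$ is arbitrary. \endpf

\begin{co}\label{co:cube}
Fix $\e,\eta>0$. Let $\psi(x)=\|Tx\|_\infty$ with $T\in GL(n)$, and let $(1+\eta)\kappa(\e)\log n\le k\le n$. Then the probability that a random $k$-dimensional subspace is $(1+\e)$-spherical tends to $0$ as $n\to\infty$, uniformly in $T$ and $k$.
\end{co}

\pf By passing to a random subspace we may assume that $k=\lceil\kappa(\e')\log n\rceil$, where $\kappa(\e')=(1+\eta)\kappa(\e)$. Fix $1+\e<R_1<R<1+\e'$. After scaling, $\psi(x)=\max_{i\le2n}c_i\la a_i,x\ra$ with unit vectors $a_i$, $c_i>0$ and $\max_ic_i=1$. Then $S=\max_ic_i|\Gamma^*a_i|$ and $M=\E\psi(G)\le2t$.

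Put $\Theta(y)=\frac12(y^2-k-k\log(y^2/k))$ for $y\ge\sqrt k$, and $\Theta(y)=0$ for $0<y<\sqrt k$. Stirling's formula gives
\begin{equation}\label{eq:chi}
P(\chi_k\ge y)\ge ct^{-2}e^{-\Theta(y)}\quad\mbox{for }0<y\le Rt .
\end{equation}
The ratio $\Theta(y)/y^2$ is nondecreasing, and $\Theta((1+\e')t)\le t^2/2$ by the definition of $\kappa$. Hence
\begin{equation}\label{eq:theta}
\Theta(Rx)\le\Big(\frac R{1+\e'}\Big)^2\frac{x^2}2\quad\mbox{for }0<x\le t.
\end{equation}

Fix $\zeta$, and let $f,H$ be as in Lemma \ref{lm:comp}. Since $\gamma(f\ge y)\ge\frac12P(\chi_k\ge y)$, (\ref{eq:chi}) and (\ref{eq:theta}) show that, for large $n$, $H(x)\ge Rx$ on $[\zeta t,t]$. Also $H\ge0$ on $[0,\infty)$. With probability $1-o(1)$ all the $\la a_i,G\ra$ are at most $t$. Looking at the index where $\psi(G)$ is attained, we get
\[
\E\max_ic_iH(\la a_i,G\ra)\ge RM-R\zeta t-o(t).
\]
The left side of the inequality in Lemma \ref{lm:comp} is at most $\E S+\zeta M$. As $\zeta$ is arbitrary, $\E S\ge RM-o(t)$.

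We also have $\E S\ge\E\chi_k\ge ct$. A convex combination of the two bounds gives $\E S\ge R_1M+ct$. Both $S$ and $\psi(\Gamma e_1)$ are $1$-Lipschitz functions of $\Gamma$, and the second has mean $M$. So $S\ge R_1\psi(\Gamma e_1)$ with probability $1-o(1)$. \endpf

\begin{re}
The Main Result concerns Haar distributed subspaces. If only one almost Euclidean subspace is needed, the dependence on $\e$ is a different problem. For that problem see the recent polynomial bound of Klartag and Moshe \cite{km}.
\end{re}

\begin{re}
We have not found the sharp constants in Corollary \ref{co:var}, and its second estimate is much weaker than the truth for $\ell_\infty^n$. For lower deviations in specially chosen positions see \cite{ptv}. Is it true that every norm in the $\ell$-position satisfies $P(\psi(G)\le r\,\E\psi(G))\le\exp(-n^{1-r^2-o(1)})$ for fixed $0<r<1$, as $\ell_\infty^n$ does?
\end{re}

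\begin{thebibliography}{99}

\bibitem{abs} S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, J. ACM 62 (2015).

\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux, {\em Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{ch} S. Chatterjee, {\em Superconcentration and Related Topics}, Springer, 2014.

\bibitem{da} E. B. Davies, {\em Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{el} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geom. Funct. Anal. 28 (2018).

\bibitem{go} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).

\bibitem{gr} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).

\bibitem{im} M. Isaksson and E. Mossel, Maximally stable Gaussian partitions with discrete applications, Israel J. Math. 189 (2012).

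\bibitem{km} B. Klartag and S. Moshe, A polynomial bound in Dvoretzky's theorem, arXiv:2610.03204.

\bibitem{lt} M. Ledoux and M. Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{mi} V. D. Milman, A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies, Funct. Anal. Appl. 5 (1971).

\bibitem{ne} J. Neeman, A multidimensional version of noise stability, Electron. Commun. Probab. 19 (2014).

\bibitem{pa} D. Panchenko, A note on Talagrand's positivity principle, Electron. Commun. Probab. 12 (2007).

\bibitem{ptv} G. Paouris, K. Tikhomirov and P. Valettas, Hypercontractivity and lower deviation estimates in normed spaces, Ann. Probab. 50 (2022).

\bibitem{pv1} G. Paouris and P. Valettas, Dichotomies, structure, and concentration in normed spaces, Adv. Math. 332 (2018).

\bibitem{pv2} G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018).

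\bibitem{sc1} G. Schechtman, A remark concerning the dependence on $\e$ in Dvoretzky's theorem, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989.

\bibitem{sc2} G. Schechtman, The random version of Dvoretzky's theorem in $\ell_\infty^n$, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007.

\bibitem{sc3} G. Schechtman, Approximate Gaussian isoperimetry for $k$ sets, arXiv:1102.4102.

\bibitem{ti1} K. Tikhomirov, The randomized Dvoretzky's theorem in $\ell_\infty^n$ and the $\chi$-distribution, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{ti2} K. Tikhomirov, Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases, J. Funct. Anal. 274 (2018).

\end{thebibliography}

\end{document}
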